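\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Potts Glass on Scale-Free Graphs:\\ Infinitely Many Steps of Replica Symmetry Breaking\\ in a Colorable Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $q$-state anti-ferromagnetic Potts glass on random graphs with a prescribed degree distribution, and the bounds on its free energy given by the color-symmetric cavity method with $k$ steps of replica symmetry breaking. We prove that if the degrees have finite mean and infinite variance, then each additional step strictly improves the bound, for every $q\ge2$ and every positive temperature. No finite number of steps is therefore exact. For one explicit scale-free distribution this holds also at zero temperature, for all $q\ge3$, although with a slowly growing degree cutoff the graphs are greedily $3$-colorable with high probability. Truncating this distribution gives, for each $q\ge3$ and $k$, a colorable ensemble of bounded degree in which $k$ steps do not suffice. The validity of the one-step solution throughout the colorable phase, predicted by Krzakala and Zdeborov\'a for regular and Erd\H{o}s--R\'enyi graphs, thus does not extend to general degree distributions, even if one step is replaced by any fixed number.
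\end{abstract}

A basic property of a mean field glass is the number of steps of replica symmetry breaking (RSB) \cite{Parisi} that it needs. The fully connected Potts and $p$-spin glasses are described by one step (1RSB) just below the glass transition, and need more steps below a Gardner temperature \cite{GKS}. For the Sherrington--Kirkpatrick model at zero temperature, Auffinger, Chen and Zeng proved that no finite number is enough \cite{ACZ}.

On sparse random graphs the corresponding hierarchy comes from the cavity method of M\'ezard and Parisi \cite{MP}. In many models each of its levels gives a rigorous bound on the free energy \cite{FL,PT,CDGS,LO}. The infimum over all levels was recently shown to be exact for several Ising models \cite{MPformula}, and for the Potts anti-ferromagnet on Erd\H{o}s--R\'enyi (ER) graphs \cite{PanPotts}. These formulas do not say whether the hierarchy stops. Bartha, Sun and Zhang proved that it does not stop at one step for random regular NAE-SAT, deep in the unsatisfiable phase \cite{BSZ}. Cavity computations predict that 1RSB also fails at the bicoloring threshold of $3$- and $4$-uniform hypergraphs \cite{GDSZ}.

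For graph coloring the expected picture is simpler. Krzakala and Zdeborov\'a \cite{KZ} found the Gardner (type II) instability of the Potts glass only at uncolorable connectivities. They conjectured that the other (type I) instability is absent wherever the paramagnet is locally stable. They concluded that 1RSB is stable in the whole colorable phase for $q\ge4$, and probably for $q=3$. Their computations concern regular and ER graphs, with a remark that the results carry over to other locally tree-like ensembles.

In this paper we prove that this conclusion does not extend to general degree distributions, for any $q\ge 3$ and any finite number of steps. As in \cite{KZ}, we use the color-symmetric cavity method. When the degrees have finite mean and infinite variance, the replica symmetric theory of the Ising case predicts an infinite transition temperature \cite{Kim}. We show that for all such distributions, all $q\ge2$ and all $T>0$, the hierarchy of bounds is strictly decreasing (Theorem~\ref{th:1}). We then give one such distribution, realized by greedily $3$-colorable graphs, for which the result holds also at $T=0$ when $q\ge3$ (Theorem~\ref{th:2}). Its truncations are colorable ensembles of bounded degree that need arbitrarily many steps (Theorem~\ref{th:3}). The proof does not solve the cavity equations. It shows that a solution without site-dependent fields is improved by pinning a few messages, and that a solution with such fields is improved by one more step.

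\section*{Potts glass with prescribed degrees}

Let $p=(p_d)_{d\ge0}$ be a probability distribution with mean $0<c<\infty$. For each $N$ fix a degree sequence on $N$ vertices, with empirical distribution tending to $p$ and mean tending to $c$. Match the half-edges uniformly at random and erase the self-loops. The Hamiltonian is
\begin{equation}
{\cal H}=\sum_{(i,j)}\delta\bigl(\sigma_i,g_{ij}(\sigma_j)\bigr),\qquad \sigma_i\in\{1,\dots,q\}.
\end{equation}
Either all the $g_{ij}$ are the identity (the anti-ferromagnet), or they are independent uniform permutations of the colors (the disordered model of \cite{KZ}). We treat both models together.

Let $Z$ be the partition function at temperature $T=1/\beta<\infty$, and put $u=1-e^{-\beta}\in(0,1]$. At $T=0$, that is $u=1$, $Z$ counts the configurations of zero energy, which we call colorings. We write
\[
w_d=d\,p_d/c,\qquad \kappa=\sum_d (d-1)\,w_d .
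\]
The degrees have infinite variance exactly when $\kappa=\infty$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

Our colorable example is
\begin{equation}
p^*_d=\frac1{30\,d^3\ln d}\quad(d\ge3),\qquad p^*_2=1-\sum_{d\ge3}p^*_d . \label{pstar}
\end{equation}
It has $\kappa=\infty$. For $3\le\Delta\le\infty$ let $p^\Delta$ be $p^*$ conditioned on $d\le\Delta$, so that $p^\infty=p^*$. All these laws satisfy
\begin{equation}
G(z):=\sum_d w_d\min\{1,(d-1)(d-2)z^2\}\le\frac{z}{8\ln(e/z)},\qquad 0<z\le1 . \label{G}
\end{equation}
Indeed, truncation lowers $G$, and $c\ge2$ gives $60\,G(z)\le\sum_{d\ge3}\min\{1,d^2z^2\}/(d^2\ln d)$. Put $y=1/z$. If $y\le3$, this sum is below $0.4$. If $y>3$, the terms $d\le y$ contribute at most $y^{-2}\int_2^y dx/\ln x\le 2/(y\ln y)$, and the others at most $4/(3y\ln y)$. In both cases the sum is at most $7/(y\ln(ey))$.

\begin{lemma}\label{lem:col}
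For $p=p^\Delta$ with $\Delta<\infty$, and degrees at most $\Delta$, the graph has w.h.p.\ an empty $3$-core. The same holds for $p=p^*$ with suitable degree sequences whose maximum grows slowly with $N$. Such a graph can be colored greedily for every $q\ge3$ and every choice of the $g_{ij}$.
\end{lemma}

\begin{proof}
Janson and Luczak \cite[Theorem 2.3(i)]{JL} proved that, for bounded degrees, the $3$-core is w.h.p.\ empty if
\[
\sum_d p_d\,d\,z\,\Prob\bigl(\Bin(d-1,z)\ge2\bigr)<c z^2\quad\text{for all }0<z\le1 .
\]
The left side is at most $czG(z)$, so (\ref{G}) gives the first claim. The second follows by letting $\Delta$ grow slowly enough with $N$. If the $3$-core is empty, the vertices can be ordered so that each has at most two edges to earlier ones. These edges forbid at most two colors.
\end{proof}

\section*{The variational cavity method}

\subsection*{The $k$-step bound}

Let $X_0$ be the set of probability vectors $\psi$ on the colors, and let $X_{j+1}$ be the set of probability measures on $X_j$. With the weak topology these are compact metric spaces, on which the color permutations act. A \emph{survey} $P=P^0\in X_k$ generates a chain in which $P^j$ is drawn from $P^{j-1}$, ending with a vector $P^k=\psi$.

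Fix Parisi parameters $0\le m_1\le\dots\le m_k\le m_{k+1}=1$. For a function $f$ of the ends $\psi_1,\dots,\psi_n$ of independent chains, define
\[
\Lambda_kf=f,\qquad \Lambda_{j-1}f=\frac1{m_j}\ln\E_{j-1}\,e^{m_j\Lambda_jf}.
\]
Here $\E_{j-1}$ averages over the $P_i^j$ given the $P_i^{j-1}$. If $m_j=0$, the right side means $\E_{j-1}\Lambda_jf$. Each $\Lambda_j$ is monotone, and additive on functions of disjoint sets of chains. For functions $f_1,\dots,f_q$ and $0<\mu\le m_{j+1}$,
\begin{equation}
\max_a\Lambda_jf_a\;\le\;\Lambda_j\ln\sum_ae^{f_a}\;\le\;\frac1\mu\ln\sum_ae^{\mu\Lambda_jf_a}. \label{sandwich}
\end{equation}
The first inequality is monotonicity. The second follows by downward induction on $j$, because its right side is non-increasing in $\mu$.

The vertex and edge terms are
\begin{equation}
V_d(P_1,\dots,P_d)=\Lambda_0v_d,\qquad W(P,P')=\Lambda_0\ln(1-u\,\psi\cdot\psi'),
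\end{equation}
where $v_d=\ln\sum_a\prod_{i\le d}(1-u\psi_i(a))$. Let $\rho(P)$ be the essential supremum of $\max_a\psi(a)$ given $P$. The \emph{hardness} of $P$ is $L(P)=-\ln(1-u\rho(P))$, and it is at most $\beta$. We have
\begin{equation}
V_d\le\ln q,\qquad -\min\{L(P),L(P')\}\le W(P,P')\le0 . \label{Wbound}
\end{equation}
The function $\rho$ is lower semicontinuous. Where all hardnesses are at most $K$, every factor can be replaced by its maximum with $e^{-K}$. Induction over the levels then shows that $V_d$ and $W$ are jointly continuous there in $u$, $m$ and the surveys.

A \emph{$k$-step trial} is a pair $(m,\pi)$, where $\pi$ is a permutation-invariant law on $X_k$ such that $\E\min\{L,L'\}<\infty$ for two independent samples. The last condition is automatic when $T>0$. Invariance is the color symmetry used in \cite{KZ}. In the disordered model it is no restriction, since the $g_{ij}$ symmetrize every message. With independent surveys of law $\pi$, put
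\begin{equation}
\Phi(m,\pi)=\sum_dp_d\,\E V_d-\frac c2\,\E W,\qquad B_k=\inf_{k\text{-step trials}}\Phi .
\end{equation}
Adding a deterministic last level shows that $B_{k+1}\le B_k$. Suppose that $u_n\to u$, and that $p^{(n)}\to p$ with converging means. For a fixed trial at $u$, Fatou's lemma and dominated convergence, applied through (\ref{Wbound}), give
\begin{equation}
\limsup_n\Phi_{p^{(n)},u_n}(m,\pi)\le\Phi_{p,u}(m,\pi). \label{usc}
\end{equation}

We call a trial \emph{reduced} if $0<m_1<\dots<m_k<1$; for $k=0$ this is no condition. For such parameters, the Ruelle cascade is a family of positive random weights $(\omega_\alpha)_{\alpha\in\mathbb N^k}$, of sum one, with the following property \cite{PT}. Put a survey at the root of the tree with leaves $\mathbb N^k$, and draw the children of each node independently from the measure at that node. This gives an array $(\psi^\alpha)$ at the leaves. If the arrays are independent of each other and of the weights, and $f$ is bounded, then
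\begin{equation}
\E\ln\sum_\alpha\omega_\alpha\,e^{f(\psi_1^\alpha,\dots,\psi_n^\alpha)}=\E\,\Lambda_0f . \label{rpc}
\end{equation}
Given leaves $\alpha_1,\dots,\alpha_n$, let $s_\pi$ be the vector with entries $s_\pi(a_1,\dots,a_n)=\E\prod_l\psi^{\alpha_l}(a_l)$, where the root has law $\pi$.

The next bound is standard \cite{FL,PT,CDGS,LO,CP}. We include a proof because we assume only a first moment of the degrees.

\begin{lemma}\label{lem:bound}
For every $T\ge0$ and $b>B_k$, w.h.p.\ $N^{-1}\ln Z\le b$.
\end{lemma}

\begin{proof}
First let $u<1$ and fix a trial. By continuity we may assume that it is reduced. We may keep the self-loops, since their expected number is at most the maximum degree, which is $o(N)$.

Let $2M$ be the number of half-edges. Choose at random $j$ disjoint pairs of them and $l$ further ones. Turn the pairs into edges. Give each of the $l$ others an independent factor $1-u\psi^\alpha(\sigma_i)$, where $i$ is its vertex. The weight of $(\alpha,\sigma)$ is $\omega_\alpha$ times these factors and the Boltzmann factors of the edges. Let $A(j,l)$ be the expected logarithm of the total weight, with $A=0$ if $2j+l>2M$.

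Take $j$ and $l$ to be independent Poisson variables with means $tM'$ and $2(1-t)M'$, where $M'=M-N^{2/3}$. One factor changes $A$ by at most $\beta$. Hence $\E A$ equals $N\sum_dp_d\E V_d+o(N)$ at $t=0$, and $\E\ln Z+o(N)$ at $t=1$. Except with probability $o(1/N)$, at least $N^{2/3}$ half-edges are unused. The two ends of a new edge can thus be taken independent, at a cost $o(1)$. Expanding the logarithms gives, uniformly in $t$,
\[
\frac1{M'}\frac{d}{dt}\E A=-\sum_{n\ge1}\frac{u^n}n\,\E\langle r\cdot r-2\,r\cdot s_\pi\rangle+o(1).
\]
The bracket averages over $n$ replicas of $(\alpha,\sigma)$. The entry $r(a_1,\dots,a_n)$ is the fraction of unused half-edges whose vertex has these colors in the $n$ replicas. In the disordered model $r$ is also averaged over simultaneous permutations of the colors, which leaves $r\cdot s_\pi$ unchanged.

Since $r\cdot r-2r\cdot s_\pi\ge-s_\pi\cdot s_\pi$, the right side is at most $-\E\ln\langle1-u\psi^\alpha\cdot\psi'^\alpha\rangle+o(1)$, with two fresh arrays. By (\ref{rpc}) and additivity this is $-\E W+o(1)$. Thus $\E\ln Z\le N\Phi+o(N)$. Azuma's inequality for the exposure of the edges gives the claim for $u<1$. The case $u=1$ follows from (\ref{usc}), because lowering $u$ increases $Z$.
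\end{proof}

\subsection*{The cavity equations}

For surveys of finite hardness, define the cavity map $F=F_0$ level by level. The vector $F_k(\psi_1,\dots,\psi_n)$ has entries $e^{-v_n}\prod_i(1-u\psi_i(a))$. The measure $F_{j-1}(P^{j-1}_1,\dots,P_n^{j-1})$ is the law of $F_j(P_1^j,\dots,P_n^j)$ under $\E_{j-1}$, reweighted by $\exp[m_j(\Lambda_jv_n-\Lambda_{j-1}v_n)]$. This map commutes with the color permutations and has the same continuity as $V_n$. It satisfies
\begin{equation}
V_{n+1}(P_1,\dots,P_n,P)=V_n(P_1,\dots,P_n)+W\bigl(F(P_1,\dots,P_n),P\bigr). \label{cavity}
\end{equation}
Indeed, the corresponding identity is clear at level $k$, and the reweighting carries it from level $j$ to level $j-1$.

Let $\pi'$ be the law of $F(P_1,\dots,P_{d-1})$, where $d$ has law $w$ and the $P_i$ are independent with law $\pi$. A trial is a \emph{solution} if $\pi'=\pi$. For $k=1$ this is the 1RSB equation of \cite{KZ} for fluctuating degrees. Extend $W$ bilinearly to measures, and put $\pi_t=(1-t)\pi+t\nu$. When the integrals are finite, (\ref{cavity}) gives
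\begin{equation}
\sum_dp_d\,\frac d{dt}\E_{\pi_t}V_d\Big|_{t=0}-\frac c2\,\frac d{dt}W(\pi_t,\pi_t)\Big|_{t=0}=c\,W(\pi'-\pi,\nu-\pi). \label{first}
\end{equation}

Any trial can be reduced by removing levels. If $m_1=0$, replace $\pi$ by the law of $P^1$. If $m_j=m_{j+1}$ with $j<k$, merge the two draws into one. If $m_k=1$, replace $\psi$ by its mean given $P^{k-1}$; this is allowed because the Boltzmann factors are multilinear. These operations preserve $\Phi$ and do not increase the hardness. They also send solutions to solutions: the reweighting factors of merged levels multiply, and at $m_k=1$ the reweighted mean of $F_k$ is $F_k$ of the means.

\begin{lemma}\label{lem:min}
For $T>0$, the infimum $B_k$ is attained at a solution.
\end{lemma}

\begin{proof}
The set of trials is compact. The functional $\Phi$ is continuous, since $|V_d|\le\ln q+\beta d$. Take a minimizer and reduce it. It is still a minimizer for its own number of levels. It suffices to show that it is a solution, as deterministic levels can be added back.

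The $t$-derivative of $\E_{\pi_t}V_d$ is bounded by $\beta d$, so (\ref{first}) is the derivative of $\Phi$. The choice $\nu=\pi'$ gives $W(\pi'-\pi,\pi'-\pi)\ge0$. On the other hand, (\ref{rpc}) gives
\[
W(\pi'-\pi,\pi'-\pi)=-\sum_{n\ge1}\frac{u^n}n\sum_{\alpha_1,\dots,\alpha_n}\E[\omega_{\alpha_1}\cdots\omega_{\alpha_n}]\;|s_{\pi'}-s_\pi|^2 .
\]
So $s_{\pi'}=s_\pi$ for every choice of leaves. These moments determine the law of the bounded array $(\psi^\alpha)$. The array determines its root, by taking empirical measures level by level. Hence $\pi'=\pi$.
\end{proof}

\subsection*{Zero temperature}

In this subsection $q\ge3$ and $p=p^\Delta$, with $3\le\Delta\le\infty$. We need a bound on the hardness that is uniform in $T$. Let $S(L_1,\dots,L_n)$ be the sum of the $L_i$ with one largest term left out. It is non-decreasing in each argument. With $L_i=L(P_i)$, we claim that
\begin{equation}
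L\bigl(F(P_1,\dots,P_n)\bigr)\le\ln3+S(L_1,\dots,L_n),\qquad |V_n|\le\ln q+S(L_1,\dots,L_n). \label{hard}
\end{equation}
Suppose that $L_1$ is the largest, and fix a color $a$. As $q\ge3$, some color $b\ne a$ has $\psi_1(b)\le1/2$. The product $\prod_i(1-u\psi_i(b))$ is then at least $e^{-S}/2$, while the product for $a$ is at most $1$. So $v_n\ge-S-\ln2$, and the outgoing vector has $1-\psi(a)\ge e^{-S}/3$. This proves (\ref{hard}).

\begin{lemma}\label{lem:tail}
Let $L\in[0,\infty]$ be stochastically dominated by $\ln3+S(L_1,\dots,L_{d-1})$, where $d$ has law $w$ and the $L_i$ are independent copies of $L$. Then, for an absolute constant $C$,
\begin{equation}
\Prob(L>x)\le\frac{C}{x(\ln x)^{5/8}},\qquad x\ge2 . \label{tail}
\end{equation}
In particular $\E\min\{L,L'\}^2<\infty$ for two independent copies.
\end{lemma}

\begin{proof}
Put $I(x)=\E\min\{L,x\}$, so that $I'(x)=\Prob(L>x)$ almost everywhere. Let $y_i=\min\{L_i,x\}$. If $S\ge x$, then $\sum_iy_i-\max_iy_i\ge x$, and so
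\[
\sum_{i\ne j}y_iy_j\ge\Bigl(\sum_iy_i\Bigr)\Bigl(\sum_iy_i-\max_iy_i\Bigr)\ge x^2 .
\]
Markov's inequality, applied for each $d$, gives $\Prob(L>x+2)\le G(I(x)/x)$. By (\ref{G}), for $x\ge4$,
\[
\Prob(L>x)\le\frac{z}{8\ln(e/z)},\qquad\text{where}\quad z=\frac{I(x-2)}{x-2}\le\frac{2I(x)}x .
\]
First, this gives $I'\le I/(4x)$, so that $I(x)\le4x^{1/4}$. Hence $\ln(e/z)\ge\frac23\ln x$ beyond an absolute constant. There we get $\Prob(L>x)\le 3I(x)/(8x\ln x)$. Integrating again gives $I(x)\le C(\ln x)^{3/8}$, and (\ref{tail}) follows. Finally, $\E\min\{L,L'\}^2=\int2x\,\Prob(L>x)^2dx$ is finite because $5/4>1$.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $q\ge3$, $p=p^\Delta$ and $0<u\le1$. Every solution has $\sum_dp_d\E|V_d|<\infty$. The infimum $B_k$ is attained at a solution, and it is a continuous function of $(\Delta,u)\in\{3,\dots,\infty\}\times(0,1]$.
\end{lemma}

\begin{proof}
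By (\ref{hard}) and Lemma~\ref{lem:tail}, the hardness in every solution is stochastically dominated by one fixed variable $\bar L$, whose tail $\bar t(x)$ satisfies (\ref{tail}). For independent copies of $\bar L$,
\[
\E S(\bar L_1,\dots,\bar L_d)=\int_0^\infty\E\bigl(\Bin(d,\bar t(x))-1\bigr)_+dx\le\int_0^\infty\bigl(d\,\bar t(x)\bigr)^{3/2}dx=O(d^{3/2}).
\]
Here we bounded the integrand by $\min\{d\bar t,(d\bar t\,)^2\}$. Moreover $p^\Delta_d\le2p_d^*$ and $\sum_dp_d^*d^{3/2}<\infty$. Thus $W$ and each $V_d$ are uniformly integrable over all solutions, and the series $\sum_dp_d\E|V_d|$ converges uniformly.

Now let $(\Delta_n,u_n)\to(\Delta,u)$, and take a $k$-step solution at each $(\Delta_n,u_n)$. Along a subsequence, the Parisi parameters converge, and so do the joint laws of $(P,L)$ on $X_k\times[0,\infty)$. Realize this convergence almost surely, for countably many independent copies. Each copy has bounded hardness along the sequence, so $F$, $V_d$ and $W$ converge almost surely. The limit law is therefore invariant, has finite hardness and solves the cavity equation. By Lemma~\ref{lem:tail} it is a trial, and by uniform integrability $\Phi$ converges.

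Suppose that the chosen solutions are minimizers. Then $B_k(\Delta_n,u_n)$ tends along the subsequence to $\Phi$ of the limit, which is at least $B_k(\Delta,u)$. It is also at most $B_k(\Delta,u)$, by (\ref{usc}). Applied with $\Delta$ fixed and $u_n\uparrow1$, together with Lemma~\ref{lem:min}, this gives a minimizing solution at $u=1$. Applied then to arbitrary sequences, it gives continuity.
\end{proof}

The zero temperature bound is thus the limit of the optimized positive temperature bounds. In these ensembles nothing is gained by the ``energetic'' limit, in which $m$ vanishes with $T$.

\section*{Two instabilities}

In this section we assume that either $T>0$ and $q\ge2$, or $T=0$, $q\ge3$ and $p=p^*$. Let $(m,\pi)$ be a reduced $k$-step solution, with $k\ge0$. Define the fields
\[
h_a^j=\Lambda_j\ln(1-u\psi(a)),
\]
which are functions of $P^j$. We call the solution \emph{unbiased} if $h^0_1=\dots=h^0_q$ almost surely, and \emph{biased} otherwise. The paramagnet is unbiased, and so is any solution whose surveys are individually color-symmetric.

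\subsection*{Unbiased solutions}

The first instability is of type I. For the paramagnet it is the Kesten--Stigum instability, which was derived by perturbing the Bethe functional in \cite{Charting}. To treat an arbitrary solution, we use the fact that a vertex of large degree behaves as a single Potts spin, whatever $\pi$ is.

\begin{proposition}\label{prop:A}
If $\kappa=\infty$ and the solution is unbiased, then some $k$-step trial has a smaller $\Phi$.
\end{proposition}

\begin{proof}
Let $\chi^b$ be the average of the uniform vector and the unit vector of color $b$. Viewed as a survey that is deterministic at all levels, we call it a \emph{pin}. We have $\ln(1-u\chi^b(a))=-\gamma_0-\gamma\,\delta(a,b)$, with finite constants and $\gamma>0$. Let $\nu$ be the law of a pin of uniform color. Then $(m,\pi_t)$, with $\pi_t=(1-t)\pi+t\nu$, is a trial. We show that it lowers $\Phi$ for small $t$.

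Let $\ell\ge1$ be the first level at which $h_a^\ell$ depends on $a$ with positive probability. If there is none, then $\psi$ is uniform, and we set $\ell=k+1$. Put $\mu=m_\ell$, and for $j<\ell$ write $h^j$ for the common value of the $h_a^j$. Since $\sum_a(1-u\psi(a))\ge1$, inequality (\ref{sandwich}) gives $-(\ln q)/m_1\le h^0\le0$.

\emph{The vertex term.} Consider $d$ inputs, of which $n$ are pins and $d-n$ are independent surveys $P_i$ of law $\pi$. Let $n_a$ be the number of pins of color $a$, and put $y_a=e^{-\mu\gamma n_a}$. We claim that
\begin{equation}
V_d=\sum_ih^0(P_i)-n\gamma_0+\frac1\mu\ln\sum_ay_a-R,\qquad R\ge0,\quad \E R\le C\theta^{\,d-n}, \label{hub}
\end{equation}
where $C$ and $0<\theta<1$ do not depend on $d$ or on the pins.

If $\ell=k+1$, this holds with $R=0$. Otherwise put $x_a=y_a\prod_ie^{\mu h_a^\ell(P_i^\ell)}$. By (\ref{sandwich}), $\exp[\mu(\Lambda_\ell v_d+n\gamma_0)]$ lies between $\max_ax_a$ and $\sum_ax_a$. Also
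\begin{equation}
\max_ax_a\ge\frac1q\sum_ax_a,\qquad \max_ax_a\ge\sum_ax_a-\sum_{a<b}\sqrt{x_ax_b}. \label{max}
\end{equation}
For a single chain let $\zeta_{ab}=\E_{\ell-1}\exp[\mu(h_a^\ell+h_b^\ell)/2-\mu h^{\ell-1}]$. By Cauchy--Schwarz $\zeta_{ab}\le1$, with equality only if $h^\ell_a=h_b^\ell$ almost surely given $P^{\ell-1}$. By the choice of $\ell$ and the invariance of $\pi$, each $\zeta_{ab}$ with $a\ne b$ is below $1$ with positive probability. Applying $\E_{\ell-1}$ and using (\ref{max}), we get
\[
\Lambda_{\ell-1}v_d=\sum_ih^{\ell-1}(P_i^{\ell-1})-n\gamma_0+\frac1\mu\ln\sum_ay_a-R',
\]
where $1\ge e^{-\mu R'}\ge\max\{1/q,1-Y\}$ and $Y=\sum_{a<b}\prod_i\zeta_{ab}(P_i^{\ell-1})$. Hence $0\le R'\le qY/\mu$.

Let $\tilde\E$ be the average over the levels $1,\dots,\ell-1$ in which each chain is reweighted by $\prod_{1\le j<\ell}e^{m_j(h^j-h^{j-1})}$. Monotonicity and Jensen's inequality, applied at each of these levels, give the identity in (\ref{hub}) with $0\le R\le\tilde\E R'$. The reweighted chains are independent, and their law is equivalent to the original one. So $\theta=\max_{a<b}\E\tilde\E\zeta_{ab}<1$, and $\E R\le(q^3/\mu)\,\theta^{d-n}$. This proves (\ref{hub}).

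\emph{The expansion in $t$.} Put $\lambda=1-(1-e^{-\mu\gamma})/q$. For $n$ pins with independent uniform colors, the ratio $\sum_ay_a/(q\lambda^n)$ has mean one. So its expected logarithm, which we call $-D_n$, is at most zero. The ratio is constant for $n\le1$. For $n=2$ it depends on whether the two colors agree. Thus $D_0=D_1=0$, $D_2>0$, and $D_n\ge0$ for all $n$.

Averaging (\ref{hub}) over $n\sim\Bin(d,t)$ gives
\[
\E_{\pi_t}V_d=A_d(t)-r_d(t)-\mu^{-1}\E D_n .
\]
Here $A_d$ is affine in $t$, with coefficients $O(d+1)$, and $r_d$ is the average of $R$. The $j$-th derivative of a binomial average is $d(d-1)\cdots(d-j+1)$ times the average of the $j$-th difference over $\Bin(d-j,t)$. For $j\le2$ and $t\le1/2$, the $j$-th derivative of $r_d$ is therefore $O\bigl((d+1)^2((1+\theta)/2)^d\bigr)$. It follows that
\[
\Psi(t)=\sum_dp_d\bigl(A_d(t)-r_d(t)\bigr)-\frac c2W(\pi_t,\pi_t)
\]
is twice continuously differentiable on $[0,1/2]$, and can be differentiated term by term. For each $d$ we have $\E D_n=O(t^2)$. Hence $\Psi(0)=\Phi(m,\pi)$, and $\Psi'(0)$ is given by (\ref{first}), which vanishes since $\pi'=\pi$. Keeping only the term $n=2$ of $\E D_n$, we obtain
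\[
\Phi(m,\pi_t)-\Phi(m,\pi)\le t^2\Bigl[C'-\frac{D_2}\mu\sum_dp_d\binom d2(1-t)^{d-2}\Bigr].
\]
As $t\downarrow0$ the sum increases to $c\kappa/2=\infty$, so the bracket becomes negative.
\end{proof}

\subsection*{Biased solutions}

We now turn the site-to-site fluctuations of the surveys into a new level, with a small Parisi parameter. The fluctuations caused by the degrees must be left out of this level. The result is a diluted analogue of the fact that, without external field, the origin belongs to the support of the Parisi measure \cite{AC}.

\begin{proposition}\label{prop:B}
If $p$ has unbounded support and the solution is biased, then some $(k+1)$-step trial has a smaller $\Phi$.
\end{proposition}

\begin{proof}
\emph{The new trial.} Let $\tau$ be a Galton--Watson tree in which a vertex has $d-1$ children with probability $w_d$. Put independent surveys of law $\pi$ at a given depth, and propagate them to the root with $F$. Since $\pi'=\pi$, the laws obtained for different depths are consistent. They define surveys on the whole tree; this is the recursive tree process of \cite{AB}. Let $Q_\tau\in X_{k+1}$ be the conditional law of the root survey given $\tau$. Then $\E Q_\tau=\pi$, and $Q_\tau$ is almost surely permutation-invariant. If the root has subtrees $\tau_1,\dots,\tau_n$, then $Q_\tau$ is the image of $Q_{\tau_1}\otimes\dots\otimes Q_{\tau_n}$ under $F$.

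For two independent trees we have
\begin{equation}
\E\min\{L(Q_\tau),L(Q_{\tau'})\}^2<\infty . \label{square}
\end{equation}
This is clear for $T>0$. For $T=0$, note that $L(Q_\tau)$ is the essential supremum of $L(P)$ under $Q_\tau$. By (\ref{hard}) it satisfies the hypothesis of Lemma~\ref{lem:tail}, which gives (\ref{square}). So the law of $Q_\tau$, with parameters $(x,m_1,\dots,m_k)$, is a $(k+1)$-step trial for $0\le x\le m_1$. Call its value $\Phi(x)$. Then $\Phi(0)=\Phi(m,\pi)$.

\emph{The derivative at $x=0$.} Take independent trees $\tau_1,\dots,\tau_d$, and given them, independent surveys $P_i$ of laws $Q_{\tau_i}$. Let $\tau^i$ be the tree obtained by joining the $\tau_j$, $j\ne i$, to a new root. The image $F^i$ of $(P_j)_{j\ne i}$ under $F$ has conditional law $Q_{\tau^i}$. By the definition of $w$, for every function $\varphi\ge0$,
\begin{equation}
\sum_dp_d\,\E\sum_{i\le d}\varphi(\tau^i,\tau_i)=c\,\E\varphi(\tau,\tau'). \label{bias}
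\end{equation}

By (\ref{cavity}), $V_d$ is the sum of $W(F^i,P_i)$ and a term that does not depend on $P_i$. By (\ref{Wbound}), $W(F^i,P_i)$ lies in an interval of length $b_i=\min\{L(Q_{\tau^i}),L(Q_{\tau_i})\}$. So does the $i$-th martingale difference of $V_d$, conditionally on the past. Hoeffding's lemma gives, conditionally on the trees,
\[
0\le x^{-2}\ln\E\,e^{x(V_d-\E V_d)}\le\frac18\sum_ib_i^2 .
\]
The analogous bound holds for $W$. By (\ref{square}) and (\ref{bias}), dominated convergence applies, and
\begin{equation}
2\Phi'(0^+)=\sum_dp_d\,\E\,\mathrm{Var}\,V_d-\frac c2\,\E\,\mathrm{Var}\,W . \label{var}
\end{equation}
The variances are conditional on the trees, and both terms are finite.

Still conditionally on the trees, write the orthogonal Hoeffding decompositions \cite{Hoeffding}
\[
V_d=\sum_{J\subset\{1,\dots,d\}}V^J,\qquad W(P,P')=W^\emptyset+W^1(P)+W^2(P')+W^{12}(P,P').
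\]
Subtracting from $V_d$ its average over $P_i$ gives
\[
\sum_{J\ni i}V^J=W^2(P_i)+W^{12}(F^i,P_i).
\]
Averaging this over the other surveys gives $V^{\{i\}}=W^2(P_i)$. Hence also $\sum_{J\ni i,\,|J|\ge2}\|V^J\|^2=\|W^{12}\|^2$. Sum over $i$ and use (\ref{bias}):
\[
\sum_dp_d\,\E\sum_{|J|=1}\|V^J\|^2=c\,\E\|W^2\|^2,\qquad \sum_dp_d\,\E\sum_{|J|\ge2}|J|\,\|V^J\|^2=c\,\E\|W^{12}\|^2 .
\]
By symmetry $\E\,\mathrm{Var}\,W=2\E\|W^2\|^2+\E\|W^{12}\|^2$. The components of order one and two therefore cancel in (\ref{var}), leaving
\begin{equation}
\Phi'(0^+)=-\frac14\sum_dp_d\,\E\sum_{|J|\ge3}(|J|-2)\,\|V^J\|^2 . \label{gain}
\end{equation}

\emph{The derivative is not zero.} Suppose that (\ref{gain}) vanishes, and take $d$ with $p_d>0$. Then $V_d=\sum_{|J|\le2}V^J$ almost surely. The $Q_{\tau_i}$ are invariant, so this identity holds simultaneously at all the permuted points $(g_1P_1,\dots,g_dP_d)$. Thus, for $\pi^{\otimes d}$-almost all surveys, $V_d(g_1P_1,\dots,g_dP_d)$ is a sum of functions of at most two of the permutations $g_i$.

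As the solution is biased, the support of the law of $h^0(P)\in\mathbb R^q$ contains a non-constant vector $\xi$. With positive probability all $d$ fields $h^0(P_i)$ are within $1/d$ of $\xi$ in every coordinate. By (\ref{sandwich}), $V_d$ differs from $\max_a\sum_ih_a^0(P_i)$ by at most $(\ln q)/m_1$. Consequently
\[
U(g_1,\dots,g_d)=\max_a\sum_i(g_i\xi)_a
\]
is within $1+(\ln q)/m_1$ of a sum of functions of at most two of the $g_i$. Subtracting a constant from $\xi$ does not affect this, so we may assume that $\sum_a\xi_a=0$. Then $\sum_gg\xi=0$ and $\sum_{g\ne\mathrm{id}}g\xi=-\xi$.

Let $n$ be the largest multiple of $q!$ with $n(q!+2)\le d$. Fix the permutations at $n(q!-1)$ indices so that these contribute $-n\xi$ to the sum. Form three further groups of $n$ indices. Each group can contribute $0$, by using every permutation equally often, or $n\xi$, by using only the identity. Fix the remaining permutations, whose number is bounded independently of $d$.

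The mixed third difference with respect to the three binary choices vanishes on every function of at most two of the $g_i$. For $U$ it is therefore bounded uniformly in $d$. On the other hand, with $\phi(y)=\max_ay\xi_a$, it equals
\[
\phi(2n)-3\phi(n)+3\phi(0)-\phi(-n)+O(1)=-n\,\bigl(\max_a\xi_a-\min_a\xi_a\bigr)+O(1).
\]
This is a contradiction for large $d$. Hence $\Phi'(0^+)<0$.
\end{proof}

\section*{The number of steps}

We can now state the results. Recall that $B_k$ is the best color-symmetric bound with $k$ steps and Parisi parameters in $[0,1]$. If $B_{k+1}<B_k$, then by Lemma~\ref{lem:bound} there is a $\delta>0$ such that w.h.p.
\begin{equation}
N^{-1}\ln Z\le B_k-\delta . \label{gap}
\end{equation}
Every $k$-step trial, and in particular every $k$-step solution, then gives a wrong free energy, or at $T=0$ a wrong entropy.

\subsection*{Positive temperature: $q\ge2$}

\begin{theorem}\label{th:1}
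Let $q\ge2$, and let $p$ have finite positive mean. If $p$ has infinite variance, then
\[
B_0>B_1>B_2>\cdots\qquad\text{for every }0<T<\infty ,
\]
and (\ref{gap}) holds for every $k$. If $p$ has finite variance, then all the $B_k$ coincide when $\kappa(e^\beta-1)<1$.
\end{theorem}

\begin{proof}
Let $\kappa=\infty$ and fix $k$. By Lemma~\ref{lem:min} and reduction, $B_k$ is the value of a reduced $j$-step solution, for some $j\le k$. No $j$-step trial has a smaller value, so this solution is biased by Proposition~\ref{prop:A}. Proposition~\ref{prop:B} then gives $B_{k+1}\le B_{j+1}<B_k$.

Now let $\kappa(e^\beta-1)<1$. Let $\epsilon(P)\le\beta$ be the essential supremum, given $P$, of
\[
\max_{a,b}\ln\frac{1-u\psi(a)}{1-u\psi(b)} .
\]
The function $\ln(1-uy)$ has Lipschitz constant $e^\beta-1$ on $[0,1]$, and $|\psi(a)-\psi(b)|\le|\ln\psi(a)-\ln\psi(b)|$. Hence $\epsilon(F(P_1,\dots,P_n))\le(e^\beta-1)\sum_i\epsilon(P_i)$. Every solution thus has $\E\epsilon\le\kappa(e^\beta-1)\E\epsilon$, so it is the paramagnet. By Lemma~\ref{lem:min}, $B_k=\ln q+\frac c2\ln(1-u/q)$ for all $k$.
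\end{proof}

The first part covers all scale-free laws $p_d\asymp d^{-\gamma}$ with $2<\gamma\le3$. The second part shows that infinite variance is necessary for the conclusion to hold at all temperatures.

\subsection*{The colorable case: $q\ge3$}

\begin{theorem}\label{th:2}
For the law $p^*$ of (\ref{pstar}), every $q\ge3$ and every $0\le T<\infty$, the sequence $B_k$ is strictly decreasing. With the degree sequences of Lemma~\ref{lem:col} the graph is w.h.p.\ $q$-colorable, and its number of colorings satisfies (\ref{gap}) for every $k$.
\end{theorem}

\begin{proof}
For $T>0$ this is Theorem~\ref{th:1}. For $T=0$, repeat the first paragraph of its proof with Lemma~\ref{lem:zero} in place of Lemma~\ref{lem:min}. Colorability is Lemma~\ref{lem:col}.
\end{proof}

\subsection*{Bounded degrees}

\begin{theorem}\label{th:3}
Let $q\ge3$, $k\ge0$ and $T_0<\infty$. For every sufficiently large finite $\Delta$, the ensemble with law $p^\Delta$ and degrees at most $\Delta$ is w.h.p.\ $q$-colorable, and
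\[
B_0>B_1>\dots>B_{k+1}\qquad\text{for all }0\le T\le T_0 .
\]
\end{theorem}

\begin{proof}
These temperatures correspond to a compact interval of values of $u$ in $(0,1]$. For $j\le k$, the difference $B_j-B_{j+1}$ is continuous in $(\Delta,u)$ by Lemma~\ref{lem:zero}. It is positive at $\Delta=\infty$ by Theorem~\ref{th:2}. It is therefore positive on the whole interval once $\Delta$ is large. Colorability is again Lemma~\ref{lem:col}.
\end{proof}

\section*{Discussion}

We have shown that colorability puts no limit on the number of steps of replica symmetry breaking, for any $q\ge3$, even with bounded degrees. The examples are easy as coloring problems, since a greedy algorithm solves them. For the anti-ferromagnet with $q\ge4$, an empty $3$-core even implies that any two colorings are connected by single-vertex recolorings \cite{DFFV}.

The argument of \cite{KZ} uses the fact that, on regular and ER graphs with $q\ge4$, colorability is lost before the paramagnet becomes locally unstable. At $T=0$ that instability requires $\kappa>(q-1)^2$. In our examples $\kappa$ accumulates over many scales of degrees, while the vertices of each scale are too rare to form a core. The two thresholds can then occur in the opposite order.

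Our results do not contradict the predictions of \cite{KZ} for regular and ER graphs. Nor do they decide the conjecture that type I stability holds wherever the paramagnet is locally stable. For the anti-ferromagnet without disorder we have considered only color-symmetric trials. We have also not proved that $\inf_kB_k$ is the limit of $N^{-1}\ln Z$ in these ensembles; the failure of every finite level does not depend on this.

Two questions seem natural. The degree $\Delta$ in Theorem~\ref{th:3} comes from compactness, and it would be interesting to know how fast it must grow with $k$ and $q$. One would also like to know whether 1RSB can fail in a colorable ensemble with $\kappa<(q-1)^2$, where the paramagnet is locally stable at all temperatures.

\begin{thebibliography}{99}

\bibitem{Parisi} Parisi G., {\it J. Phys. A} {\bf 13}, L115 (1980).

\bibitem{GKS} Gross D.J., Kanter I., Sompolinsky H., {\it Phys. Rev. Lett.} {\bf 55}, 304 (1985). Gardner E., {\it Nucl. Phys. B} {\bf 257}, 747 (1985).

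\bibitem{ACZ} Auffinger A., Chen W.-K., Zeng Q., {\it Comm. Pure Appl. Math.} {\bf 73}, 921 (2020).

\bibitem{MP} M\'ezard M., Parisi G., {\it Eur. Phys. J. B} {\bf 20}, 217 (2001).

\bibitem{FL} Franz S., Leone M., {\it J. Stat. Phys.} {\bf 111}, 535 (2003). Franz S., Leone M., Toninelli F.L., {\it J. Phys. A} {\bf 36}, 10967 (2003).

\bibitem{PT} Panchenko D., Talagrand M., {\it Probab. Theory Relat. Fields} {\bf 130}, 319 (2004).

\bibitem{CDGS} Contucci P., Dommers S., Giardin\`a C., Starr S., {\it Commun. Math. Phys.} {\bf 323}, 517 (2013).

\bibitem{LO} Lelarge M., Oulamara M., {\it Replica bounds by combinatorial interpolation for diluted spin systems}, arXiv:1708.02457.

\bibitem{MPformula} OpenAI, {\it The M\'ezard--Parisi formula for diluted spin glasses}, preprint, github.com/openai/math (2026). Panchenko D., {\it The M\'ezard--Parisi formula}, arXiv:2610.39545.

\bibitem{PanPotts} Panchenko D., {\it The M\'ezard--Parisi formula for diluted Potts models}, arXiv:2611.20345.

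\bibitem{BSZ} Bartha Z., Sun N., Zhang Y., {\it Breaking of 1RSB in random MAX-NAE-SAT}, arXiv:1904.08891.

\bibitem{GDSZ} Gabri\'e M., Dani V., Semerjian G., Zdeborov\'a L., {\it J. Phys. A} {\bf 50}, 505002 (2017).

\bibitem{KZ} Krzakala F., Zdeborov\'a L., {\it Potts glass on random graphs}, {\it Europhys. Lett.} {\bf 81}, 57005 (2008); arXiv:0710.3336.

\bibitem{Kim} Kim D.-H., Rodgers G.J., Kahng B., Kim D., {\it Phys. Rev. E} {\bf 71}, 056115 (2005).

\bibitem{JL} Janson S., Luczak M.J., {\it Random Struct. Algorithms} {\bf 30}, 50 (2007); arXiv:math/0508453.

\bibitem{CP} Coja-Oghlan A., Perkins W., {\it Commun. Math. Phys.} {\bf 372}, 441 (2019).

\bibitem{Charting} Coja-Oghlan A., Efthymiou C., Jaafari N., Kang M., Kapetanopoulos T., {\it Commun. Math. Phys.} {\bf 359}, 603 (2018).

\bibitem{AC} Auffinger A., Chen W.-K., {\it Probab. Theory Relat. Fields} {\bf 161}, 817 (2015).

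\bibitem{AB} Aldous D.J., Bandyopadhyay A., {\it Ann. Appl. Probab.} {\bf 15}, 1047 (2005).

\bibitem{Hoeffding} Hoeffding W., {\it Ann. Math. Statist.} {\bf 19}, 293 (1948). Efron B., Stein C., {\it Ann. Statist.} {\bf 9}, 586 (1981).

\bibitem{DFFV} Dyer M., Flaxman A.D., Frieze A.M., Vigoda E., {\it Random Struct. Algorithms} {\bf 29}, 450 (2006).

\end{thebibliography}
\end{document}
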